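# The Worst-Case Relative Rate Loss in Sequential Coding of Parallel Gauss–Markov Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study zero-delay variable-length coding of $p$ independent and identically distributed time-varying Gauss–Markov processes under a total mean-squared error constraint, with randomness shared by the encoder and the decoder. Known achievability bounds exceed the reverse-waterfilling lower bound by an overhead at every time step, so they say little when the rate is spread thinly over a long horizon. We determine the *relative* loss instead. (a) The supremum of the ratio between the operational rate and the lower bound, over all horizons, coefficients and distortion levels, is $1+(1+o(1))\sqrt{\ln p/p}$ as $p\to\infty$. (b) Suppose that the coefficients are bounded, and that the noise variances and distortion prices are bounded away from zero and infinity. Then the optimal Lagrangian cost equals that of reverse-waterfilling with an explicit charge per packet, up to $o(\ln p)$ nats per step, uniformly in the horizon. (c) For every fixed stable stationary source, we find the loss explicitly at rates of order $\sqrt{\ln p/p}$. Each such source attains the worst case asymptotically. Results (a) and (b) carry over to finite-horizon quantized LQG control.

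## I. Introduction

Rate-limited estimation and control systems are commonly designed from an information-theoretic lower bound, in the hope that a real code will need only slightly more. Stavrou, Skoglund and Tanaka [1] examine this for $p$ parallel time-varying Gauss–Markov processes that share one distortion budget over $n$ steps. Their lower bound $\mathcal R^*$ on the total rate per dimension is the value of a dynamic reverse-waterfilling problem. Their upper bound, which uses dithered lattice quantization, adds a term of order at least $n\ln p/p$.

That term is paid at every step, whereas reverse-waterfilling can assign arbitrarily small rates. For any given $p$, the two bounds can therefore differ by an arbitrarily large factor. This raises three questions.

- Does some finite $p$ make reverse-waterfilling accurate to, say, ten percent for *every* model and horizon?
- How fast does the worst relative error decay with $p$?
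- What should replace reverse-waterfilling where it is least accurate?

### A. Literature review

*Additive bounds.* Sequential coding and the sequential rate-distortion function (RDF) are developed in [2], [3]. Parallel processes with prescribed rates are treated in [4]. Dithered scalar quantizers come within $O(p)$ bits per vector per step of the lower bound [5], and good lattices come within $O(\log p)$ bits [1], [6]. Atay, Chandrasekaran and Kostina [7] recently obtained the rate $F+\log_2(F+3.4)+2+1/n$ for general systems, where $F$ is the directed-information bound in bits per vector per step. This guarantee has a ratio near one only when $F$ is large. The converse in all these works is the sequential RDF or its control analogue, which remains valid under shared randomness [8].

*Low rates and update frequency.* Block coding of a fixed memoryless source at a fixed positive rate has redundancy $\ln p/(2p)$ [9]. At vanishing rate, entropy-coded scalar quantization attains the slope of the Gaussian RDF [10]. Our worst case lies between these two regimes. Jinan, Parag and Tyagi [11] observed that infrequent updates can be preferable when the quantizer is imperfect. Their converse does not capture this finite-dimensional effect. In [12] the timing of a packet carries information free of charge, which is not the case here.

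### B. Contributions

Put $\epsilon\triangleq\sqrt{\ln p/p}$.

**(1)** For bounded models we prove a converse that adds the charge $\frac12\ln(1+p(1-e^{-2\rho}))$ to each step of rate $\rho$ in the Lagrangian reverse-waterfilling problem (Theorem 1). It covers all codes, including those that adapt their transmissions to the source. It is tight to $o(\ln p)$ nats per step.

**(2)** For all models we show that the operational rate is at most $\Gamma_p\mathcal R^*$, where the explicit constant $\Gamma_p$ depends only on $p$ (Theorem 2).

**(3)** We solve the low-rate steady-state problem for each fixed stable source (Theorem 3). It follows that the worst ratio is $1+(1+o(1))\epsilon$ (Theorem 4).

*Discussion of the contributions.* The upper bound combines time sharing with the Poisson functional representation [13], [14]. The half-logarithmic redundancy of simulating a fixed nonsingular channel is due to Sriramu and Wagner [15]. We give a short Gaussian version that is uniform in the rate.

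Most of the work is in the converse. A block-coding converse cannot be applied step by step, because earlier packets make the conditional law of the state non-Gaussian. We show that a packet confines the error to a thin layer, and that a very small part of the next noise sample destroys the information spent on that layer. The remaining noise accounts for the cost of departing from the waterfilling distortions, so the two costs add. The resulting allocation problem resembles dynamic lot sizing [16].

Section II collects known results. Sections III and IV treat estimation and control, Section V discusses open questions, and Section VI concludes. The longer proofs are in the appendices.

**Notation.** Information is measured in nats. We write $X_{s,t}=(X_s,\dots,X_t)$, and $|S|$ for the length of a binary word. The law $\mathcal N(0,vI_p)$ and its density are both denoted by $\gamma_v$. Relative entropy is $\mathcal D(\cdot\|\cdot)$, and conditional relative entropies are averaged over the conditioning variables.

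## II. Known Results on Sequential Coding

*Source model.* Let $X_0=0$ and
$$X_t=\alpha_{t-1}X_{t-1}+W_{t-1}\in\mathbb R^p,\qquad t=1,\dots,n, \tag{1}$$
where $\alpha_t\in\mathbb R$, and the $W_t\sim\gamma_{\sigma_t^2}$ are independent with $\sigma_t^2>0$.

**Definition 1** (Sequential code). The encoder and decoder share a random element $S_0$ that is independent of the source, such as the dither in [1]. At time $t$ the encoder sends a binary word $S_t=f_t(X_{1,t},S_{0,t-1})$, and the decoder outputs $Y_t=g_t(S_{0,t})$. Given $S_{0,t-1}$, the possible words form a prefix-free set. This set may consist of the empty word alone, in which case the step is *silent*. We put $Y_0=0$.

By Kraft's inequality, $H_t\triangleq H(S_t|S_{0,t-1})\le\ln2\cdot\mathbf E|S_t|$.

**Definition 2** (Schedule). A schedule is a vector $\rho\in[0,\infty)^n$. Its distortions are $d_0=0$ and
$$d_t=e^{-2\rho_t}\left(\alpha_{t-1}^2d_{t-1}+\sigma_{t-1}^2\right). \tag{2}$$

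**Lemma 1** (Waterfilling bound; see [1], [4], [8]). Every code satisfies $\mathbf E\|X_t-Y_t\|^2\ge pd_t$ for the schedule $\rho_t=H_t/p$.

This follows by induction from $h(X_t|S_{0,t})\ge h(X_t|S_{0,t-1})-H_t$ and the conditional entropy power inequality.

**Lemma 2** (Poisson functional representation [13], [14]). Let $(X,Y)$ have information density $\imath(x;y)$. There exist a random element $\Xi$ independent of $X$, a positive integer $T$ determined by $(X,\Xi)$, and a function $Y'$ of $(T,\Xi)$ such that $(X,Y')$ has the law of $(X,Y)$ and
$$\mathbf E[T|X,Y']\le1+e^{\imath(X;Y')}.$$

**Lemma 3** (Entropy contraction [17, Ch. 5]). Let $Z\sim\gamma_{\sigma^2}$ be independent of $U$. Then, for real $a$ and $v>0$,
$$\mathcal D(P_{aU+Z}\|\gamma_{a^2v+\sigma^2})\le\frac{a^2v}{a^2v+\sigma^2}\,\mathcal D(P_U\|\gamma_v).$$

Lemma 3 is the integrated form of the Gaussian logarithmic Sobolev inequality.

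## III. Application in Quantized State Estimation

**Performance.** Given weights $q_t\ge0$ and a level $D>0$, define
$$\mathcal R^{\rm op}(D)\triangleq\inf\Big\{\frac{\ln2}{p}\sum_t\mathbf E|S_t|:\ \frac1p\sum_tq_t\,\mathbf E\|X_t-Y_t\|^2\le nD\Big\},$$
$$\mathcal R^*(D)\triangleq\min\Big\{\sum_t\rho_t:\ \sum_tq_td_t\le nD\Big\}.$$
The first optimization is over codes and the second is over schedules. Lemma 1 gives $\mathcal R^{\rm op}\ge\mathcal R^*$. For $q_t\equiv1$, the second problem is the reverse-waterfilling problem of [1, Appendix A].

**Lagrangian costs.** Given distortion prices $\theta_t>0$, let $J^{\rm op}$ be the infimum over codes of
$$\sum_t\left(\ln2\cdot\mathbf E|S_t|+\theta_t\mathbf E\|X_t-Y_t\|^2\right).$$
Define the *packet charge*
$$c(\rho)\triangleq\tfrac12\ln\left(1+p(1-e^{-2\rho})\right).$$
The waterfilling values without and with this charge are
$$J^*\triangleq\min_\rho\sum_t\left(p\rho_t+p\theta_td_t\right),\qquad J^\circ\triangleq\min_\rho\sum_t\left(p\rho_t+c(\rho_t)+p\theta_td_t\right).$$

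### A. Lower bound

**Theorem 1** (Converse with packet charges). Fix $A\ge1$. There is a function $\eta_A(p)$, tending to zero as $p\to\infty$, with the following property. If $|\alpha_t|\le A$ and $\sigma_t^2,\theta_t\in[1/A,A]$ for all $t$, then for every $n$ and every code,
$$\sum_t\left(H_t+\theta_t\mathbf E\|X_t-Y_t\|^2\right)\ \ge\ J^\circ-n\,\eta_A(p)\ln p. \tag{3}$$
The coefficients and prices may depend on $p$.

*Proof.* See Appendix A. ∎

### B. Upper bounds

**Theorem 2** (Achievability). The following hold for every $p$, every $n$ and every source (1).

(i) For each schedule there is a code with $\mathbf E\|X_t-Y_t\|^2=pd_t$. It is silent when $\rho_t=0$, and otherwise it spends at most $p\rho_t+c(\rho_t)+6$ nats in expectation. In particular, $J^{\rm op}\le J^\circ+6n$.

(ii) For all weights and all $D>0$, we have $\mathcal R^{\rm op}(D)\le\Gamma_p\mathcal R^*(D)$, where
$$\Gamma_p\triangleq\inf_{\tau>0}\frac{2\,(p\tau+c(\tau)+6)}{p\,(1-e^{-2\tau})}\ \le\ 1+(1+o(1))\,\epsilon. \tag{4}$$

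*Proof.* See Appendix B. ∎

For example, $\tau=0.12$ gives $\Gamma_{500}<1.29$, and $\tau=0.03$ gives $\Gamma_{10000}<1.07$.

**Remark 1** (Comments on Theorems 1 and 2).

**(1)** For the models of Theorem 1, the two theorems give $J^{\rm op}=J^\circ+o(n\ln p)$. Thus the optimization over all codes reduces, at this precision, to a deterministic dynamic program with the scalar state $d_t$.

**(2)** The charge is concave and vanishes at zero, so it favors merging small rates into fewer packets.

**(3)** Shared randomness matters little over a finite horizon. Each value of $S_0$ defines a deterministic code. By Carathéodory's theorem, a mixture of two such codes does at least as well as their average; compare [7]. The encoder can toss a private coin and announce the outcome at time 1. This costs one extra bit in total, for all steps and all $p$ components.

### C. Steady-state solution and the worst case

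Fix $|\alpha|<1$ and put $a=\alpha^2$. Consider the stationary source of unit variance, for which $\sigma_0^2=1$, $\alpha_t=\alpha$, and $\sigma_t^2=1-a$ for $t\ge1$.

Let $R^{\rm op}_\infty(D)$ be the infimum of the upper limit of the average rate per dimension, over infinite-horizon codes whose average distortion per dimension has upper limit at most $D<1$. The lower bound of [1, Corollary 1] is
$$R^*_\infty(D)=\tfrac12\ln\left(a+\frac{1-a}{D}\right).$$

Define $f(0)=0$ and
$$f(r)\triangleq\inf_{m\in\{1,2,\dots\}}\left\{m\,r^2\,\frac{1+a^m}{1-a^m}+\frac1{4m}\right\},\qquad r>0. \tag{5}$$
Let $\breve f$ be the lower convex envelope of $f$ on $[0,\infty)$.

**Theorem 3** (Steady-state loss at low rates). Fix $|\alpha|<1$ and $r>0$, and let $D=1-2r\epsilon/(1-a)$. As $p\to\infty$, we have $R^*_\infty(D)\sim r\epsilon$ and
$$R_\infty^{\rm op}(D)-R_\infty^*(D)=\left(\breve f(r)-r^2\,\frac{1+a}{1-a}+o(1)\right)\frac{\ln p}{p}. \tag{6}$$
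This value is approached by time sharing between periodic schedules, which send one packet every $m$ steps, and the silent schedule.

*Proof.* See Appendix C. ∎

**Remark 2** (Uneven allocation). For a time-invariant source, a constant schedule is optimal for the lower bound [1, Corollary 1]. At finite $p$, the constant schedule corresponds to $m=1$ in (5) and loses $\frac14\ln p/p$ to first order. The coefficient in (6), in contrast, tends to zero with $r$. For $\alpha=0$ it equals $r-r^2$ when $r\le\frac12$, and $\frac14$ when $r\ge\frac12$.

**Theorem 4** (Worst-case relative loss). As $p\to\infty$,
$$\sup\frac{\mathcal R^{\rm op}(D)}{\mathcal R^*(D)}=1+(1+o(1))\sqrt{\frac{\ln p}{p}}. \tag{7}$$
The supremum is over all horizons, sources (1), weights, and levels with $\mathcal R^*(D)>0$. The same expansion holds for $\sup_{0<D<1}R^{\rm op}_\infty(D)/R^*_\infty(D)$, for each fixed $|\alpha|<1$.

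*Proof.* Theorem 2(ii) gives the upper bound in (7). For the steady state, apply the construction in its proof to the constant schedule $R_\infty^*(D)$, whose distortions converge to $D$.

For the lower bounds, the arithmetic–geometric mean inequality gives $f(r)\ge r$, and hence $\breve f(r)\ge r$. Theorem 3 then yields
$$\frac{R^{\rm op}_\infty(D)}{R^*_\infty(D)}\ge1+\left(1-r\,\frac{1+a}{1-a}-o(1)\right)\epsilon .$$
Let $p\to\infty$ and then $r\to0$. This proves the steady-state claim.

Finally, take $\alpha=0$, $n=1$ and $q_1=1$. Repeating a one-step code gives an infinite-horizon code, so $\mathcal R^{\rm op}(D)\ge R_\infty^{\rm op}(D)$. Since $\mathcal R^*(D)=R^*_\infty(D)$, the lower bound in (7) follows. ∎

## IV. Application in Networked Control Systems

**Plant.** Let $X_1=W_0$ and $X_{t+1}=\alpha_tX_t+\beta_tU_t+W_t$. The encoder is as in Definition 1, and the control $U_t$ is a function of $S_{0,t}$.

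**Quadratic cost.** For $Q_t\ge0$ and $N_t>0$, let
$$\mathrm{LQG}\triangleq\frac1p\mathbf E\Big[\sum_{t=1}^n\left(Q_t\|X_t\|^2+N_t\|U_t\|^2\right)+Q_{n+1}\|X_{n+1}\|^2\Big].$$
Set $P_{n+1}=Q_{n+1}$ and define, backward in time,
$$L_t=\frac{\alpha_t\beta_tP_{t+1}}{\beta_t^2P_{t+1}+N_t},\qquad q_t=L_t^2(\beta_t^2P_{t+1}+N_t),\qquad P_t=Q_t+\alpha_t^2P_{t+1}-q_t.$$
The cost without communication constraints is $\mathrm{LQG}_0=\sum_{t=1}^{n+1}\sigma_{t-1}^2P_t$.

**Corollary 1** (Rate-cost function). Over all encoders and controllers, the infimum of the total rate per dimension subject to $\mathrm{LQG}\le\mathrm{LQG}_0+nD$ is $\mathcal R^{\rm op}(D)$ with the weights $q_t$ above. It is therefore at most $\Gamma_p\mathcal R^*(D)$, and its worst ratio to $\mathcal R^*(D)$ is given by (7). When the cost has price $\theta$, Theorem 1 applies under its hypotheses with $\theta_t=\theta q_t$.

*Proof.* We use the standard reduction; compare [3], [6]. Completing squares gives
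$$\mathrm{LQG}=\mathrm{LQG}_0+\frac1p\sum_t(\beta_t^2P_{t+1}+N_t)\,\mathbf E\|U_t+L_tX_t\|^2 .$$
Let $\bar X$ be the uncontrolled process driven by the same noise. The difference $X_t-\bar X_t$ is a function of $S_{0,t-1}$. Encoders of $X$ and encoders of $\bar X$ therefore form the same class.

If $L_t\ne0$, the invertible substitution $Y_t=-U_t/L_t-(X_t-\bar X_t)$ turns the $t$-th summand into $q_t\mathbf E\|\bar X_t-Y_t\|^2$. If $L_t=0$, then $q_t=0$ and $U_t=0$ is optimal. The one-step example in Theorem 4 arises from any one-step plant with $q_1>0$. ∎

## V. Discussion and Open Questions

### A. Degenerate models and lower-order terms

Theorem 2 needs no bounds on the model. Theorem 1 does, and its error is counted per time step. It therefore does not identify the loss of an individual model when that loss is $o(\ln p)$ nats per step, or when the prices tend to zero with $p$. We also leave open the next term in (7), and the exact worst ratio for any given $p$.

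### B. Other measures of rate

The converse uses only the entropies $H_t$. Theorems 3 and 4 therefore remain true if expected lengths are replaced by these entropies. They do not cover models in which silence or timing conveys information for free [12].

### C. Hard rate constraints

The code behind Theorem 2(ii) is bursty. Its packets contain at least about $\frac12\sqrt{p\ln p}$ nats on average, however small the scheduled rate is. It would be useful to know the worst relative loss when the link also limits the length of each word.

## VI. Conclusion

With shared randomness, reverse-waterfilling predicts the total rate needed for $p$ parallel Gauss–Markov processes to within a relative error of $(1+o(1))\sqrt{\ln p/p}$. This holds for every horizon and every choice of coefficients, and the constant cannot be improved. For bounded models, adding one explicit charge per packet gives the optimal Lagrangian cost to within $o(\ln p)$ nats per step.

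## Appendix A: Proof of Theorem 1

All asymptotic notation is uniform for fixed $A$, and $p$ is large. Let $J$ be the left side of (3). Since $c(\rho)\le\ln p$, we may assume
$$J\le J^\circ\le J^*+n\ln p. \tag{8}$$

### Step 1: Waterfilling multipliers

Let $(R_t^*)$ attain $J^*$, with distortions $D_t$. Put
$$\lambda_t=\alpha_{t-1}^2D_{t-1}+\sigma_{t-1}^2,\qquad\kappa_t=\alpha_{t-1}^2D_{t-1}/\lambda_t .$$
Note that $\kappa_1=0$. Set $\kappa_{n+1}=\omega_{n+1}=0$ and define
$$\omega_t=2\theta_tD_t+\kappa_{t+1}\omega_{t+1}. \tag{9}$$
At the minimizer, the derivative of $\sum_u(\rho_u+\theta_ud_u)$ with respect to $\rho_t$ is $1-\omega_t$. Hence
$$0<\omega_t\le1,\qquad(1-\omega_t)R_t^*=0. \tag{10}$$

It follows that $D_t\le A/2$. If $R_t^*=0$, then $D_t=\lambda_t\ge1/A$. Otherwise $1=\omega_t\le(2A+A^3)D_t$. Thus $D_t$ and $\lambda_t$ are bounded away from zero and infinity. So are $1-\kappa_t$ and $\omega_t-\kappa_{t+1}\omega_{t+1}$.

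For any schedule, put $x_0=0$, $x_t=d_t/D_t-1$ and $\phi(x)=x-\ln(1+x)$. The recursion (2) becomes
$$1+x_t=e^{2(R_t^*-\rho_t)}(1+\kappa_tx_{t-1}). \tag{11}$$
Solve (11) for $\rho_t$, multiply by $\omega_t$, and sum using (9) and (10). This gives
$$p\sum_t(\rho_t+\theta_td_t)-J^*=p\sum_t\Big[(1-\omega_t)\rho_t+\frac{\omega_t}2\phi(x_t)-\frac{\omega_{t+1}}2\phi(\kappa_{t+1}x_t)\Big]. \tag{12}$$

### Step 2: The corresponding identity for a code

Define the error, the prediction error and the decoder's correction by
$$E_t=X_t-Y_t,\qquad\widehat X_t=\alpha_{t-1}E_{t-1}+W_{t-1},\qquad y_t=\widehat X_t-E_t=Y_t-\alpha_{t-1}Y_{t-1}.$$
The vector $y_t$ is a function of $S_{0,t}$. Put $z_0=0$ and $z_t=\|E_t\|^2/(pD_t)-1$.

Let $b_t$ be the log-ratio of the density of $E_t$ given $S_{0,t}$ to $\gamma_{D_t}$, evaluated at $E_t$. Let $\hat b_t$ be the log-ratio of the density of $\widehat X_t$ given $S_{0,t-1}$ to $\gamma_{\lambda_t}$, evaluated at $\widehat X_t$. Their means $K_t$ and $\widehat K_t$ are conditional relative entropies. Also put
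$$\imath_t=-\ln\mathbf P(S_t|S_{0,t-1}),\qquad\jmath_t=-\ln\mathbf P(S_t|X_t,S_{0,t-1}).$$
Both are nonnegative. Bayes' rule gives
$$\imath_t=\jmath_t+b_t-\hat b_t+\ell_t,\qquad\ell_t\triangleq pR_t^*+\frac{\|\widehat X_t\|^2}{2\lambda_t}-\frac{\|E_t\|^2}{2D_t}. \tag{13}$$

We have $\widehat K_1=0$, and Lemma 3 gives $\widehat K_{t+1}\le\kappa_{t+1}K_t$. Induction in (13) therefore shows that all these means are finite. Moreover,
$$\mathbf E\ell_t=pR_t^*+\tfrac p2(\kappa_t\mathbf Ez_{t-1}-\mathbf Ez_t).$$
Multiply the expectation of (13) by $\omega_t$ and sum. With $\widehat K_{n+1}=0$, we obtain
$$J-J^*=\sum_t\Big[(1-\omega_t)\mathbf E\imath_t+\omega_t\mathbf E\jmath_t+\omega_tK_t-\omega_{t+1}\widehat K_{t+1}\Big]. \tag{14}$$

Set $B_t=1+K_t+\widehat K_t+\mathbf E\jmath_t$. By (8), (14), Lemma 3 and the bounds in Step 1,
$$\sum_tB_t=O(n\ln p). \tag{15}$$

Let $\xi_t$ be the component of $E_t/\sqrt{D_t}$ in the direction of $y_t$, using a fixed direction if $y_t=0$. We claim that
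$$\mathbf E|\imath_t-\ell_t|=O(B_t),\qquad\mathbf E\xi_t^2=O(B_t),\qquad\mathbf E\min(z_t^2,1)=O(B_t/p). \tag{16}$$

The first bound follows from (13), because the negative part of a log-likelihood ratio has mean at most 1.

For the other two, let $G\sim\gamma_1$. Each one-dimensional projection of $G$ is sub-Gaussian with an absolute constant, and so is $\|G\|-\sqrt p$. Apply the variational inequality $\mathbf E_PF\le\mathcal D(P\|Q)+\ln\mathbf E_Qe^F$, conditionally on $S_{0,t}$, to small multiples of their squares. Then use $\min(|s^2-1|,1)\le3|s-1|$ for $s\ge0$.

Next, let $M$ range over the powers of two in $[(\ln p)^{1/20},(\ln p)^{1/10}]$. There are $\Theta(\ln\ln p)$ of them, and
$$\sum_MM^2\,\mathbf 1\{|z|>M\epsilon\}\le2\min(z^2,1)/\epsilon^2 .$$
By (15) and (16), we can fix one such $M$ for which
$$M^2\sum_t\mathbf P(|z_t|>M\epsilon)=o(n). \tag{17}$$

### Step 3: The cost of a packet

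Fix $t$, and write $S=S_{0,t}$ and $U=E_t/\sqrt{D_t}$. For an independent $Z\sim\gamma_1$, put
$$U_s=\sqrt s\,U+\sqrt{1-s}\,Z,\qquad K(s)=\mathcal D(P_{U_s|S}\|\gamma_1).$$
Then $K(1)=K_t$ and $K(\kappa_{t+1})=\widehat K_{t+1}$. Let $s_0=1-1/\ln p$, which exceeds every $\kappa_{t+1}$ for large $p$.

Let $U^\perp$ be the part of $U$ orthogonal to the direction that defines $\xi_t$. The chain rule gives
$$K(1)-K(s_0)=\mathcal D\big(P_{U|U_{s_0},S}\,\big\|\,\mathcal N(\sqrt{s_0}\,U_{s_0},(1-s_0)I_p)\big).$$
Apply the chain rule again to $(U^\perp,\xi_t)$ and discard the term for $U^\perp$. The reference density of $\xi_t$ is at most $(1-s_0)^{-1/2}$, and conditioning reduces entropy. Hence
$$K(1)-K(s_0)\ge\tfrac12\ln(1-s_0)-h(\xi_t|U^\perp,S). \tag{18}$$

Substitute $\widehat X_t=\sqrt{D_t}\,U+y_t$ into the definition of $\ell_t$. This gives
$$\ell_t-\imath_t=g\,\xi_t-\tfrac12(1-D_t/\lambda_t)\,\xi_t^2+F,\qquad g=\sqrt{D_t}\,\|y_t\|/\lambda_t,$$
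where $F$ is a function of $(U^\perp,S)$. By (16), the variable $V=(1+g)\xi_t+F$ satisfies $\mathbf E|V|=O(B_t)$. The Laplace maximum-entropy bound now gives
$$h(\xi_t|U^\perp,S)=h(V|U^\perp,S)-\mathbf E\ln(1+g)\le\ln(2e\,\mathbf E|V|)-\mathbf E\ln(1+g).$$
Combining this with (18),
$$K(1)-K(s_0)\ge\tfrac12\mathbf E\ln(1+\|y_t\|^2)-\ln B_t-O(\ln\ln p). \tag{19}$$

### Step 4: The cost of leaving the waterfilling distortion

Write $\kappa=\kappa_{t+1}$ and $\chi_t=\omega_t-\omega_{t+1}\kappa^2\in(0,1]$. We show that
$$\omega_tK(s_0)-\omega_{t+1}K(\kappa)\ge\tfrac p4\chi_t\,\mathbf E\big[z_t^2\,\mathbf 1\{|z_t|\le M\epsilon\}\big]-o(\ln p). \tag{20}$$

Partition $[-M\epsilon,M\epsilon]$ into $O(\ln p)$ intervals of length at most $p^{-1/2}$. Let $\zeta$ identify the interval that contains $z_t$, and put $\zeta=*$ if there is none. Additional conditioning on $\zeta$ increases each $K(s)$ by an amount between $0$ and $H(\zeta)=O(\ln\ln p)$. It therefore suffices to bound the left side of (20) for each value of $(S,\zeta)$.

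If $\zeta=*$, that quantity is nonnegative by Lemma 3, since $\omega_t\ge\omega_{t+1}\kappa/s_0$ for large $p$.

Otherwise, put $\bar z=\mathbf E[z_t|S,\zeta]$. Under the conditional law,
$$\mathcal D(P_{U_s}\|\gamma_1)=\tfrac p2\phi(s\bar z)+K'(s),\qquad K'(s)\triangleq\mathcal D(P_{U_s}\|\gamma_{1+s\bar z}).$$
Lemma 3 gives
$$K'(\kappa)\le\frac{\kappa(1+s_0\bar z)}{s_0(1+\kappa\bar z)}\,K'(s_0).$$
The factor is $\kappa+o(1)$, and $\omega_t-\kappa\omega_{t+1}$ is bounded away from zero. Hence $\omega_tK'(s_0)\ge\omega_{t+1}K'(\kappa)$.

Since $|\bar z-z_t|\le p^{-1/2}$, the remaining terms satisfy
$$\tfrac p2\big[\omega_t\phi(s_0\bar z)-\omega_{t+1}\phi(\kappa\bar z)\big]=\tfrac p4\chi_tz_t^2+O\big(M^2+M\sqrt{\ln p}\big).$$
This proves (20).

Insert (19) and (20) into (14). By (15) and Jensen's inequality, $\sum_t\ln B_t=O(n\ln\ln p)$. We obtain
$$J-J^*\ge\mathbf E\sum_tC_t-o(n\ln p), \tag{21}$$
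where
$$C_t\triangleq(1-\omega_t)\imath_t+\frac{\omega_t}2\ln(1+\|y_t\|^2)+\frac p4\chi_tz_t^2\,\mathbf 1\{|z_t|\le M\epsilon\}.$$
Each of the three terms in $C_t$ is nonnegative.

### Step 5: Extracting a schedule from each realization

Put
$$\hat\rho_t=\ln\frac{\|\widehat X_t\|}{\|E_t\|},\qquad\nu_t=\frac{\|\widehat X_t\|^2}{p\lambda_t}-1-\kappa_tz_{t-1}.$$
Then
$$1+z_t=e^{2(R_t^*-\hat\rho_t)}(1+\kappa_tz_{t-1}+\nu_t). \tag{22}$$
Conditionally on $E_{t-1}$, the variable $\nu_t$ has mean zero. Its conditional variance is $O(1/p)$ when $|z_{t-1}|\le1$.

Let $\epsilon'=p^{-1/2}(\ln p)^{1/4}$. Call step $t$ *good* if
$$|z_{t-1}|,|z_t|\le M\epsilon,\qquad|\nu_t|\le\epsilon',\qquad|\xi_t|\le\ln p,\qquad|\imath_t-\ell_t|\le\ln^2p,$$
and *bad* otherwise. Let $n_{\rm b}$ be the number of bad steps. By (15)–(17) and the inequalities of Markov and Chebyshev,
$$M^2\,\mathbf En_{\rm b}=o(n). \tag{23}$$

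At a good step, $\|\widehat X_t\|^2$ and $\|E_t\|^2$ are both of order $p$. Their difference is $\|y_t\|^2+2\sqrt{D_t}\,\xi_t\|y_t\|$, so
$$-O(\ln^2p)\le\|\widehat X_t\|^2-\|E_t\|^2\le2\|y_t\|^2+O(\ln^2p). \tag{24}$$
In particular, $\hat\rho_t\ge-p^{-1/2}$.

Define a schedule recursively, with $x_t$ given by (11):

- At a good step, take $\rho_t=\hat\rho_t$ if $\hat\rho_t\ge p^{-1/2}$, and $\rho_t=0$ otherwise.
- At a bad step with $R_t^*=0$, take $\rho_t=0$.
- At any other bad step, take the least $\rho_t\ge0$ that makes $x_t\le0$.

For every realization this is a schedule, so its cost with packet charges is at least $J^\circ$. We bound that cost using (12).

*Distortion terms.* Put $\tilde z_t=z_t$ at good steps and $\tilde z_t=0$ at bad steps. Let $\delta_t=|x_t-\tilde z_t|$, with $\delta_0=0$.

At a bad step, (11) gives $|x_t|\le\kappa_t|x_{t-1}|$. At a good step, $|\rho_t-\hat\rho_t|\le p^{-1/2}$. Provided $|x_{t-1}|\le p^{-1/3}$, dividing (11) by (22) then gives
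$$x_t-z_t=\kappa_t(x_{t-1}-z_{t-1})+O(\epsilon').$$
In both cases,
$$\delta_t\le\kappa_t\delta_{t-1}+O(\epsilon')+M\epsilon\,\mathbf 1\{t-1\text{ or }t\text{ is bad}\}.$$
The $\kappa_t$ are bounded away from one. Induction therefore gives $|x_t|=O(M\epsilon)$, which justifies the proviso. Summing gives $\sum_t\delta_t=O(n\epsilon'+M\epsilon n_{\rm b})$.

Consequently, the terms containing $\phi$ in (12) total at most
$$\sum_t\tfrac p4\chi_t\tilde z_t^2+O\Big(pM\epsilon\sum_t\delta_t\Big)+o(n).$$
The middle term is $O\big(nM(\ln p)^{3/4}+M^2n_{\rm b}\ln p\big)$. By (23), its expectation is $o(n\ln p)$.

*Rate and charge terms.* At a bad step, $(1-\omega_t)\rho_t=0$ and $c(\rho_t)\le\ln p$. By (23), these steps contribute $o(n\ln p)$ in expectation. Good steps with $\rho_t=0$ contribute nothing.

At a good step with $\rho_t>0$, we have $1-e^{-2\rho_t}=(\|\widehat X_t\|^2-\|E_t\|^2)/\|\widehat X_t\|^2$. Thus (24) gives
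$$c(\rho_t)\le\tfrac12\ln(1+\|y_t\|^2)+O(\ln\ln p).$$
Suppose in addition that $\omega_t<1$. Then $R_t^*=0$ and $\lambda_t=D_t$, so
$$\ell_t=\tfrac p2(1+z_t)(e^{2\rho_t}-1)\ge(1-M\epsilon)\,p\rho_t .$$
Since $p\rho_t\ge\sqrt p$ and $\imath_t\ge\ell_t-\ln^2p$, it follows that $p\rho_t+c(\rho_t)\le(1+p^{-1/3})\imath_t$. For either value of $\omega_t$, we conclude that
$$(1-\omega_t)p\rho_t+c(\rho_t)\le(1+p^{-1/3})(1-\omega_t)\imath_t+\frac{\omega_t}2\ln(1+\|y_t\|^2)+O(\ln\ln p).$$

Add these estimates in (12) and take expectations:
$$J^\circ-J^*\le(1+p^{-1/3})\,\mathbf E\sum_tC_t+o(n\ln p).$$
By (8) and (21), the right side is at most $J-J^*+o(n\ln p)$. This proves (3). ∎

## Appendix B: Proof of Theorem 2

**(i)** We argue by induction on $t$. The prediction error $\widehat X_t=X_t-\alpha_{t-1}Y_{t-1}$ has law $\gamma_\lambda$, where $\lambda=\alpha_{t-1}^2d_{t-1}+\sigma_{t-1}^2$. If $\rho_t=0$, send nothing and set $Y_t=\alpha_{t-1}Y_{t-1}$.

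Otherwise, put $u=1-e^{-2\rho_t}$. Use Lemma 2, with fresh shared randomness, to simulate the channel
$$y=u\widehat X_t+Z,\qquad Z\sim\gamma_{u(1-u)\lambda}\text{ independent of }\widehat X_t.$$
The decoder sets $Y_t=\alpha_{t-1}Y_{t-1}+y$. Then $X_t-Y_t\sim\gamma_{d_t}$, which continues the induction.

It remains to encode the index $T$. In each coordinate, $\widehat X_t$ and $y$ are jointly Gaussian with squared correlation $u$. The information density $\imath$ of the two vectors therefore has mean $p\rho_t$ and variance $pu$.

Put $\Lambda=\lceil\imath\rceil$. Lemma 2 gives $\mathbf E[T|\Lambda]\le1+e^\Lambda$. A positive integer variable of mean $\mu$ has entropy at most $1+\ln\mu$. Using Jensen's inequality and $\mathbf Ee^{-\imath}\le1$,
$$H(T|\Lambda)\le2+\mathbf E\imath+\mathbf E\ln(1+e^{-\imath})\le p\rho_t+2+\ln2 .$$

Let $V$ be uniform on $(0,1)$ and independent of everything else. Then $H(\Lambda)=h(\Lambda-V)$ and $|\Lambda-V-\imath|\le1$. The Gaussian maximum-entropy bound gives
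$$H(\Lambda)\le\tfrac12\ln\big(2\pi e(2pu+2)\big)=c(\rho_t)+\tfrac12\ln(4\pi e).$$

A Shannon code for $T$ uses at most $H(T|\Lambda)+H(\Lambda)+\ln2$ nats in expectation. The constants total $2+2\ln2+\frac12\ln(4\pi e)<6$.

**(ii)** Let $(R_t)$ attain $\mathcal R^*(D)$, and fix $\tau>0$. Use shared randomness to draw independent rates $\rho_t$ as follows. If $R_t\ge\tau$, take $\rho_t=R_t$. Otherwise take $\rho_t=\tau$ with probability
$$\pi_t=\frac{1-e^{-2R_t}}{1-e^{-2\tau}}\le\frac{2R_t}{1-e^{-2\tau}},$$
and take $\rho_t=0$ with probability $1-\pi_t$. Apply (i) to the realized schedule.

In both cases $\mathbf Ee^{-2\rho_t}=e^{-2R_t}$. The recursion (2) is affine in $d_{t-1}$, and $\rho_t$ is independent of $d_{t-1}$. Hence every expected distortion equals that of the schedule $(R_t)$.

If $R_t<\tau$, step $t$ costs at most $\pi_t(p\tau+c(\tau)+6)$. If $R_t\ge\tau$, concavity of $c$ bounds its cost by $(R_t/\tau)(p\tau+c(\tau)+6)$. Since $1-e^{-2\tau}\le2\tau$, both costs are at most $pR_t$ times the quotient in (4). Summing over $t$ and optimizing $\tau$ proves $\mathcal R^{\rm op}\le\Gamma_p\mathcal R^*$.

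Finally, take $\tau=\epsilon/2$. Then $c(\tau)=\frac14\ln p+O(\ln\ln p)$, and the quotient equals
$$\frac{2\tau}{1-e^{-2\tau}}\left(1+\frac{c(\tau)+6}{p\tau}\right)=\left(1+\frac\epsilon2+O(\epsilon^2)\right)\left(1+\frac\epsilon2+o(\epsilon)\right).$$
This proves the estimate in (4). ∎

## Appendix C: Proof of Theorem 3

For a schedule, put $u_0=0$ and $u_t=1-d_t\in[0,1)$ for $t\ge1$. Then
$$\rho_t=\tfrac12\ln\frac{1-au_{t-1}}{1-u_t},\qquad au_{t-1}\le u_t\le au_{t-1}+2\rho_t. \tag{25}$$
The power series
$$\tfrac12\ln\frac{1-au}{1-u}=\frac{1-a}2\,u+\frac{1-a^2}4\,u^2+\cdots \tag{26}$$
has nonnegative coefficients. Taking $u=1-D$ gives
$$R_\infty^*(D)=r\epsilon+r^2\,\frac{1+a}{1-a}\,\epsilon^2+O(\epsilon^3).$$
It therefore suffices to prove that $R_\infty^{\rm op}(D)=r\epsilon+(\breve f(r)+o(1))\epsilon^2$.

*Upper bound.* Fix $m\ge1$ and $r'>0$, and put $u=2mr'\epsilon/(1-a^m)$. Use the rate $\frac12\ln\frac{1-a^mu}{1-u}$ once every $m$ steps, and remain silent otherwise. The sequence $u_t$ converges to the cycle $u,au,\dots,a^{m-1}u$. The average distortion is therefore $1-2r'\epsilon/(1-a)$.

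By Theorem 2(i), and (26) with $a^m$ in place of $a$, the average rate is at most
$$r'\epsilon+\left(m\,r'^2\,\frac{1+a^m}{1-a^m}+\frac1{4m}+o(1)\right)\epsilon^2 .$$
The silent schedule corresponds to $r'=0$. Use $S_0$ to choose between two of these codes so that the mean of $r'$ is $r$. Such mixtures approach $\breve f(r)$, which proves the upper bound.

*Lower bound.* Let $s\ge0$ be a subgradient of $\breve f$ at $r$. Then $\breve f(r)=sr+\mu$, where
$$\mu=\inf_{r'\ge0}\big[f(r')-sr'\big]=\min\left\{0,\ \inf_m\frac1{4m}\left(1-s^2\,\frac{1-a^m}{1+a^m}\right)\right\}.$$
Choose the constant price $\theta=\frac{1-a}2(1+s\epsilon)$. By (25), (26) and $u_0=0$, every schedule satisfies
$$\sum_t(\rho_t+\theta d_t)\ge n\theta+\sum_t\left(\frac{1-a^2}4\,u_t^2-s\epsilon\,\frac{1-a}2\,u_t\right). \tag{27}$$

Start a new segment of time at each step with $\rho_t\ge p^{-1/2}$. For large $p$, such a step has $c(\rho_t)\ge\frac14\ln p$. On a segment of length $m$ that starts at $t$, (25) gives
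$$0\le u_{t+j}-a^ju_t\le\frac{2p^{-1/2}}{1-a},\qquad0\le j<m.$$
The charges on this segment, plus $p$ times its contribution to the last sum in (27), are therefore at least
$$\frac{\ln p}4+p\left(\frac{1-a^{2m}}4\,u_t^2-s\epsilon\,\frac{1-a^m}2\,u_t\right)-O\big(m\sqrt{\ln p}\big).$$
Minimizing over $u_t$ bounds this below by $m\mu\ln p-O(m\sqrt{\ln p})$.

Before the first segment, $u_t=O(p^{-1/2})$. Since $\mu\le0$, the same bound per step holds there. Thus, uniformly in $n$,
$$J^\circ\ge n\big(p\theta+\mu\ln p-o(\ln p)\big).$$

Now take an infinite-horizon code with rate $R$ and distortion at most $D$. Apply Theorem 1 to its first $n$ steps, and let $n\to\infty$. This gives $R+\theta D\ge\theta+(\mu-o(1))\epsilon^2$. Since $\theta(1-D)=r\epsilon+sr\epsilon^2$, we conclude that
$$R\ge r\epsilon+(\breve f(r)-o(1))\epsilon^2 .\qquad∎$$
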